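# A Short Analysis of Local Search for the Budgeted k-Median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The budgeted k-median problem asks for k facilities, chosen among the points of a metric space, that minimize the total service distance while serving every point within a given distance α. Pandit, Garg and Khandekar stated that, on feasible instances, single-swap local search comes within a factor 13 of the optimal cost while serving every point within 21α. They also stated a trade-off in which the cost factor tends to 5. We give a short, self-contained proof of both guarantees, using a different single-swap search. For every r > 3, its local optima serve every point within rα and cost at most 5r/(r−3) times the optimum. The idea is to search in a truncated metric, where the budget affects the usual k-median analysis only through the breaking of ties. We also show that some change of algorithm is necessary: the original search can stop arbitrarily far from the optimal cost.

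## 1 Introduction

The k-median objective measures the total distance from clients to facilities, and the k-center objective measures the largest such distance. An instance need not have a solution within a constant factor of both optima. Pandit, Garg and Khandekar [1] therefore treat the largest distance as a budget and minimize the total. Call a set S of k clients a *solution*, call its members *facilities*, and write $\mathrm{cost}(S)=\sum_{j\in C}d(j,S)$. The *budgeted k-median problem* is the following.

- **Input:** A set C of n clients with a metric d, an integer 1 ≤ k ≤ n, and a budget α > 0.
- **Assumption:** Some solution has a facility within α of every client.
- **Output:** A solution of least cost among those with this property.

Throughout, O denotes such an optimal solution. A solution is an *(r, c) approximation* if it has a facility within rα of every client and costs at most c · cost(O).

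The main theorem of [1] (Theorem 5.4) claims a (21, 13) approximation by single-swap local search. Theorem 6.1 there extends this to $(8X-3,\frac{5X-2}{X-2})$ for integers X ≥ 3. The argument covers the clients by several kinds of regions and then counts several kinds of facilities.

We obtain an $(r,\frac{5r}{r-3})$ approximation for every r > 3. A polynomial-time version loses a further factor 1/(1−ε), and still implies both guarantees of [1]. The proof needs no regions, no multiple swaps and no linear program, and it assumes no earlier result. It is the standard factor-5 analysis of k-median with one tie-breaking rule added.

Our algorithm differs from that of [1]. Read as a statement about the particular procedure given there, Theorem 5.4 of [1] is false, as Proposition 6.2 shows. What we prove is its approximation guarantee, for the same problem and with single swaps.

Section 2 reviews earlier work. Section 3 covers the clients, Section 4 gives the algorithm, and Section 5 analyzes it. Section 6 contains the trade-off and the counterexample, and Section 7 concludes.

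## 2 Related Work

Arya et al. [2] proved that single-swap local search for k-median has locality gap exactly 5. Gupta and Tangwongsan [3] simplified the proof by mapping each optimal facility to a nearest open one, a device also used for k-means by Kanungo et al. [4]. Our Lemma 5.2 and the accounting in Theorem 5.4 are the argument of [3], repeated in full. The covering step is that of Hochbaum and Shmoys [5].

Several bicriteria bounds are now known; we list them with the radius factor first. Alamdari and Shmoys [6] obtain (4, 8), and Arutyunova et al. [7] obtain (9, 6+ε). Vakilian and Yalçıner [8] obtain (3, 7.081+ε) through matroid-constrained clustering. These imply the bound (21, 13), but not the whole trade-off. Chi, Guo and Jia [9] obtain (7, 3+ε) by local search, which implies both and lies below the single-swap gap of 5. We quote their result from [10] and have not seen its proof. Our aim is a simpler argument, and we claim no improvement on the best known constants.

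The closest work concerns individually fair clustering, where each client has its own budget. Mahabadi and Vakilian [11] keep a facility in each of a family of balls. They obtain (7, 84) with swaps of size four, through an elaborate construction of test swaps. Bateni, Cohen-Addad, Epasto and Lattanzi [12] use single swaps for k-means. They keep a facility in a ball around each *anchor*, and map the optimal facility nearest an anchor to an open facility inside that ball. We take both ideas from them. Their map is only approximately a nearest-facility map [12, Proposition 3.5], so an error must be carried through the reassignment of clients.

Local search in a truncated metric is also known. Guo, Kulkarni, Li and Xian [13] use it to handle penalties and outliers. Our contribution is the observation that truncation removes the error just mentioned. The proof thus rests on two points:

1. A swap remains feasible if, for each anchor, it opens the anchor's optimal facility or keeps the image of that facility open, as in [12].
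2. In the truncated metric, this image can be chosen both close to the anchor and *exactly* nearest to the optimal facility.

## 3 Covering the Clients

Choose greedily a maximal set P of clients whose pairwise distances exceed 2α. Its members are the *anchors*.

**Lemma 3.1** *Every client is within 2α of an anchor. There are distinct facilities $o_p\in O$, one for each anchor p, with $d(p,o_p)\le\alpha$. In particular, |P| ≤ k.*

**Proof.** The first claim follows from maximality. Let $o_p$ be a facility of O within α of p. Two anchors sharing such a facility would be within 2α of each other. ∎

## 4 Local Search Algorithm

Fix r > 3 and 0 ≤ ε < 1, and put τ = (r−3)α. Define the *truncated* distance and cost by

$$\bar d(x,y)=\min\{d(x,y),\tau\},\qquad \overline{\mathrm{cost}}(S)=\sum_{j\in C}\bar d(j,S).$$

The function $\bar d$ satisfies the triangle inequality. If one of the two summands equals τ this is immediate, and otherwise it is inherited from d.

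**Definition 4.1** *A solution S is valid if $d(p,S)\le\tau+\alpha$ for every anchor p.*

A *swap* closes one facility and opens another.

**Local Search**

1. Let S be any valid solution, for instance any k clients that include P.
2. While some swap gives a valid solution S′ with $\overline{\mathrm{cost}}(S')<(1-\varepsilon/k)\,\overline{\mathrm{cost}}(S)$, replace S by S′.
3. Output S.

The search stops because the truncated cost strictly decreases. For ε = 0 its output is an exact local optimum. Suppose ε > 0, and let μ be the least positive value of $\bar d$. The truncated cost starts at no more than nτ, and it is at least μ unless it is zero. Hence there are at most $1+(k/\varepsilon)\ln(n\tau/\mu)$ iterations. For rational data, the running time is polynomial in the input length and 1/ε.

**Lemma 4.1** *A valid solution S has a facility within rα of every client, and $\mathrm{cost}(S)\le\frac{r}{r-3}\,\overline{\mathrm{cost}}(S)$.*

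**Proof.** Going through an anchor gives $d(j,S)\le 2\alpha+\tau+\alpha=r\alpha$. So either $d(j,S)=\bar d(j,S)$, or $\bar d(j,S)=\tau$ and $d(j,S)\le r\alpha=\frac{r}{r-3}\tau$. ∎

## 5 Analysis

Let S be the output of the algorithm. We construct k swaps, check that they are valid, and add up their effects. The first lemma is the tie-breaking rule.

**Lemma 5.1** *There is a map η: O → S such that*

*(a) $\bar d(o,\eta(o))=\bar d(o,S)$ for every o ∈ O;*

*(b) $d(p,\eta(o_p))\le\tau+\alpha$ for every anchor p.*

**Proof.** By Lemma 3.1, each o ∈ O equals $o_p$ for at most one anchor p. Suppose $o=o_p$ and d(o, S) > τ. Then all facilities of S are tied at truncated distance τ from o, so any choice satisfies (a). Choose one within τ+α of p, which exists because S is valid.

In every other case, let η(o) be a facility of S nearest to o under d. Then (a) holds. If $o=o_p$, then $d(p,\eta(o))\le d(p,o)+d(o,S)\le\alpha+\tau$, which is (b). ∎

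**Lemma 5.2** *There is a map σ: O → S that takes each value at most twice and satisfies σ(o) ≠ η(o′) whenever o ≠ o′.*

**Proof.** If o shares its image under η with no other member of O, put σ(o) = η(o). Let m members of O remain. They have at most m/2 images, so |η(O)| ≤ k − m/2. Thus at least m/2 facilities of S lie outside η(O). Let σ send the remaining m members to these facilities, at most two to each. ∎

For o ∈ O put $S_o=(S\setminus\{\sigma(o)\})\cup\{o\}$. By Lemma 5.2,

$$S_o\text{ contains }o,\text{ and contains }\eta(o')\text{ for every }o'\in O\setminus\{o\}.\tag{1}$$

**Lemma 5.3** *For every o ∈ O, $\overline{\mathrm{cost}}(S_o)\ge(1-\varepsilon/k)\,\overline{\mathrm{cost}}(S)$.*

**Proof.** If o ∈ S, then $S_o\subseteq S$ and the claim is clear. Otherwise $S_o$ arises from S by a swap. By (1) it contains $o_p$ or $\eta(o_p)$ for each anchor p, and both lie within τ+α of p. So $S_o$ is valid, and the stopping rule gives the claim. ∎

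**Theorem 5.4** *On every feasible instance, and for all r > 3 and 0 ≤ ε < 1, the output of Local Search is an*

$$\Bigl(r,\ \frac{5r}{(1-\varepsilon)(r-3)}\Bigr)$$

*approximation. In particular, r = 21 and ε = 1/2 give a (21, 13) approximation in polynomial time.*

**Proof.** Fix a client j. Let $s^*\in S$ and $o^*\in O$ be nearest to j under $\bar d$, at truncated distances $a_j$ and $b_j$ respectively. By Lemma 5.1(a) and the triangle inequality,

$$\bar d(j,\eta(o^*))\le b_j+\bar d(o^*,\eta(o^*))\le b_j+\bar d(o^*,s^*)\le a_j+2b_j.\tag{2}$$

Consider the change $\bar d(j,S_o)-a_j$ as o ranges over O.

- If $o=o^*$, then $o^*$ is open in $S_o$, and the change is at most $b_j-a_j$.
- If $o\ne o^*$ and $\sigma(o)=s^*$, then $\eta(o^*)$ is open by (1), and the change is at most $2b_j$ by (2). This case occurs at most twice.
- Otherwise $s^*$ stays open, and the change is at most 0.

The k changes therefore sum to at most $5b_j-a_j$. Summing over j and using Lemma 5.3,

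$$-\varepsilon\,\overline{\mathrm{cost}}(S)\le\sum_{o\in O}\bigl(\overline{\mathrm{cost}}(S_o)-\overline{\mathrm{cost}}(S)\bigr)\le5\,\overline{\mathrm{cost}}(O)-\overline{\mathrm{cost}}(S).$$

Hence $(1-\varepsilon)\,\overline{\mathrm{cost}}(S)\le5\,\overline{\mathrm{cost}}(O)\le5\,\mathrm{cost}(O)$, and Lemma 4.1 gives both bounds. For r = 21 and ε = 1/2 the cost factor is 35/3 < 13. ∎

## 6 Extensions and a Counterexample

Other guarantees need only other parameters. For example, r = 5 and ε = 1/26 give a (5, 13) approximation. The full trade-off of [1] follows in the same way, without the $O(n^X)$ covering phase used there.

**Theorem 6.1** *For every integer X ≥ 3, Local Search finds an $(8X-3,\frac{5X-2}{X-2})$ approximation on every feasible rational instance, in time polynomial in the input length and X.*

**Proof.** Take r = 8X−3 and ε = 1/X. Since X ≥ 3, we have $\frac{r}{r-3}=1+\frac{3}{8X-6}\le1+\frac1{2X}$. The cost factor in Theorem 5.4 is therefore at most

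$$5\Bigl(1+\frac1{2X}\Bigr)\frac{X}{X-1}=5+\frac{15}{2(X-1)}<5+\frac{8}{X-2}=\frac{5X-2}{X-2}.\qquad∎$$

We now explain why the algorithm of [1] could not be kept. Nothing above depends on this.

That algorithm repeatedly picks any *triplet* of uncovered clients. These are pairwise more than 2α apart, and one of them is less than 4α from the other two. All clients within 2α of the triplet become covered, and a facility must be kept within α of at least one of its three members. A remaining group of diameter less than 2α that is far from all other clients is an *isolated singlet region*, and it must also keep a facility. Starting from any solution that meets these requirements, the algorithm makes single swaps that preserve them and lower the true cost.

**Proposition 6.2** *For every integer w ≥ 7 there is a feasible instance with α = 1 and k = 5 on which the algorithm of [1] can output a solution costing more than w/6 times the optimum.*

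**Proof.** Let δ = 1/(2w), and place clients on the real line as follows:

- one at each of 0, 1, 3, 4, 6, 7;
- 2w at each of 1+δ, 4+δ, 7+δ;
- w at each of 20, 21.

The solution {1, 4, 7, 20, 21} meets the budget and costs 3 + 6wδ = 6.

The covering phase may pick the triplet {0, 3, 6}. It covers all clients except those at 20 and 21, which form an isolated singlet region. The requirements are then a facility in {0, 1, 3, 4, 6, 7} and a facility in {20, 21}. The solution

$$T=\{0,\ 1+\delta,\ 4+\delta,\ 7+\delta,\ 20\}$$

meets them and costs w + 2 + 5δ, which lies strictly between w and 2w. We check that no permitted swap improves it. Reopening a facility at the same location changes nothing, so we ignore such swaps.

- *Close 20.* We must open 21, and the cost is unchanged.
- *Close 0.* Opening 3 or 6 only moves a cost of 1+δ from that client to the client at 0. Opening 1, 4 or 7 saves at most 2δ in total, while the client at 0 loses at least 1.
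- *Close 1+δ, 4+δ or 7+δ.* Opening the point at distance δ to its left saves at most 2δ and adds 2wδ = 1. Any other choice leaves 2w clients at distance more than 1, so the cost exceeds 2w.

Thus the algorithm, started at T, outputs T.

If distinct clients must be at positive distance, put co-located clients at a sufficiently small common distance from one another and keep all other distances. The ties and strict inequalities in the three cases persist, and so does the bound on the ratio. ∎

The step of [1] that fails is its counting inequality (1). It charges each constrained facility to three optimal facilities not yet used in a swap. Here the facility at 0 is constrained, but the optimal facilities 1, 4 and 7 have already been paired with 1+δ, 4+δ and 7+δ.

## 7 Conclusions and Open Problems

In the truncated metric, an optimal facility far from the current solution is equally far from every open facility. This freedom is enough to make the standard test swaps respect the anchors. The only loss beyond the usual factor 5 and the stopping tolerance is the factor r/(r−3) paid to undo the truncation.

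Two questions are left open by this argument. Can a single-swap search attain the cost factor 5 exactly, with a constant violation of the budget? Is there an equally short proof when clients have different budgets, so that no single truncation level suits them all?
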